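\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\rank}{rank}
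\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Rank and Curvature in the Information Geometry of\\ Discriminative Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discriminative Random Walks (DRWs) classify the nodes of a graph through walks absorbed at labelled vertices. Kimura recently studied their hitting-time laws as a statistical manifold. He stated that each seed node has a rank-one Fisher matrix and that the quotient by the null directions is flat. We show that, with free edge weights, each statement holds exactly for stars glued at the absorbing set, and we replace them by theorems that cover every graph. The Fisher rank of a seed lies between $\nu$ and $6\nu-1$, where $\nu$ is the matching number of its transient component. The dimension of the quotient is given exactly by a bipartite matching formula. On a connected transient graph, with free weights or almost any edge features, the quotient is curved as soon as its dimension exceeds one. The same matching problem determines the nodes at which the Fisher sensitivity of DRW betweenness is finite.
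\end{abstract}

\section{Introduction}

In many networks the edges are known but only a few nodes carry labels. Random walks are a standard way to spread those labels. The Discriminative Random Walk of Callut et al.~\cite{callut} scores a node by its visits from walks that stop at a given class. Once the edge weights are learned, one would like to know which changes of weight the walk can detect and how the scores respond to them.

Kimura~\cite{kimura} placed these questions within information geometry~\cite{amari}, using the law of the absorption time under log-linear edge weights. His main structural claim has three parts. The Fisher matrix of each seed has rank one, the identifiable quotient has dimension at most the number of transient nodes, and this quotient is flat. A sensitivity bound is then built on the quotient. The derivation, however, replaces a sum of outer products over time by a single outer product. The rank-one and flatness claims already fail on a triangle.

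Related inverse problems are understood under structural hypotheses. De la Pe\~na, Gzyl and McDonald~\cite{pena} recover a chain on the integers from joint laws of hitting times and places. Bl{\aa}sten, Isozaki, Lassas and Lu~\cite{blasten} recover a graph and its weights from the passage times between all pairs of observed vertices, under their Two-Points Condition. Radulescu et al.~\cite{radulescu} invert a single phase-type law for a class of solvable chains. It is classical that such a law on $m$ states has at most $2m-1$ parameters (see~\cite{asmussen}). Curvature has been computed for fully observed two-state chains~\cite{muppirala}. We know of no result that gives the identifiable dimension, or decides flatness, for absorption times on an arbitrary graph.

This paper settles both questions, using two observations. First, apart from overall scale, the only generically invisible changes are those that rescale the edges at mutually non-adjacent nodes while preserving all two-step transitions through them. Counting these changes is a matching problem. Second, a very heavy edge acts as a trap. Deepening the trap produces two curves of laws that stay a bounded distance apart, although one is almost straight and strictly faster than the other. This cannot happen in Euclidean space.

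Our contributions, stated here for a connected transient graph on $m\ge2$ nodes, are the following.
\begin{itemize}
\item Rank of a seed (Theorem~\ref{thm:seed}). The generic rank lies between the matching number $\nu$ and $\min\{2m-2,6\nu-1\}$. Paths attain $\nu$ and complete graphs attain $2m-2$.
\item Exact dimension (Theorem~\ref{thm:dim}). We find the generic null space explicitly. The quotient has dimension $|\cE^*|-1-\delta$, where $\cE^*$ is the edge set after merging the absorbing nodes and $\delta$ is a matching deficiency. Generic weights are globally identifiable up to scale if and only if $\delta=0$.
\item Curvature (Theorem~\ref{thm:curv}). For free weights, and for almost every choice of any number of features, the quotient is flat only when it is one-dimensional.
\item Sensitivity (Theorem~\ref{thm:sens}). We characterise the nodes whose betweenness has a gradient on the quotient. At all other nodes the Fisher sensitivity is infinite.
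\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:law} treats the law of a single seed. Section~\ref{sec:geom} gives the dimension and curvature of the quotient and the sensitivity criterion. Section~\ref{sec:ex} contains examples and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\cG=(\mathcal V,\cE)$ be a finite, simple, connected graph. As in~\cite{kimura}, its edges have symmetric weights
\begin{equation}\label{eq:model}
A_{ij}(\theta)=A^{(0)}_{ij}\exp(\theta^\top\phi_{ij}),\qquad \theta\in\R^p,\quad A^{(0)}_{ij}>0 .
\end{equation}
The matrix $\Phi\in\R^{\cE\times p}$ has rows $\phi_{ij}^\top$, and we call its columns the \emph{features}. The model is \emph{saturated} if $\Phi$ is the identity, so that all weights are free.

Fix a class $y$. Let $\cA\neq\emptyset$ be its set of labelled nodes, $\cS=\mathcal V\setminus\cA$ the transient set, and $m=|\cS|$. Merge $\cA$ into one vertex $\dagger$, discarding loops and adding the weights of parallel edges. This gives a simple graph $\cG^*=(\cS\cup\{\dagger\},\cE^*)$ with weights $w\in\Omega=(0,\infty)^{\cE^*}$. In the saturated model the map $\theta\mapsto w$ is a submersion onto $\Omega$, and we use $w$ as the parameter. The abbreviation a.e.\ refers to Lebesgue measure.

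Let $\cH$ be the graph induced on $\cS$, and let $\cB\subseteq\cS$ be the set of neighbours of $\dagger$. Different components of $\cH$ involve disjoint sets of weights. \emph{We therefore assume that $\cH$ is connected and $m\ge2$}, except in Corollary~\ref{cor:all}, which treats the general case.

For $i\in\cS$ and $j\in\cS\cup\{\dagger\}$ put $d_i=\sum_k w_{ik}$ and $P_{ij}=w_{ij}/d_i$, where the sum includes $k=\dagger$. Write
\[
W=(w_{ij})_{i,j\in\cS},\qquad D=\diag(d_i),\qquad M=D^{-1}W,\qquad R=(P_{i\dagger})_{i\in\cS}=(I-M)\one .
\]
A dot denotes a directional derivative in the parameters.

\subsection{Discriminative Random Walk}

Let $(v_t)$ be the walk with kernel $P$, stopped at the hitting time $T$ of $\dagger$. We write $\PP_q$ and $\E_q$ when it starts at the seed $q\in\cS$.

\begin{definition}[DRW betweenness {\cite[Definition 2]{kimura}}]
Start the walk at $i\in\cS$ with probability proportional to $d_i$. For a horizon $L\ge1$, the betweenness of $q\in\cS$ is
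\[
B_L(q)=\E\bigl[\#\{t:v_t=q\}\mid T\le L\bigr].
\]
\end{definition}

We use this conditional expectation throughout. The closed form displayed after it in~\cite{kimura} sums over paths that start in $\cA$ and is a different quantity.

\section{Hitting-Time Law of a Single Seed}\label{sec:law}

In this section we show that one seed generically sees the whole nonzero spectrum of $M$, and we deduce the order of its Fisher rank.

\subsection{Generating Function and Spectrum}

We have $\PP_q(T>t)=(M^t\one)_q$ and $p_q(t):=\PP_q(T=t)=e_q^\top M^{t-1}R$. Hence
\[
\sum_{t\ge1}p_q(t)z^{t-1}=\frac{\omega_q(z)}{\chi(z)},\qquad
\chi(z)=\det(I-zM),\quad \omega_q(z)=e_q^\top\adj(I-zM)R .
\]
Let $\cK_w=\operatorname{span}\{M^t\one:t\ge0\}$.

\begin{lemma}\label{lem:spec}
For a.e.\ $w$, the polynomials $\chi$ and $\omega_q$ are coprime for every $q$, the nonzero eigenvalues of $M$ are simple, and $\cK_w=\im M+\R\one$.
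\end{lemma}

Generic simplicity and controllability of nonzero modes are known for symmetric structured systems~\cite{li}. We include a short proof of the version needed here.

\subsection{Fisher Information Matrix}

The support of $p_q$ does not depend on $w$. Summing over that support, define
\[
F(q)=\sum_t\frac{\nabla p_q(t)\,\nabla p_q(t)^\top}{p_q(t)},\qquad g=\sum_{q\in\cS}F(q).
\]
A direction is null for $F(q)$ exactly when $\dot p_q\equiv0$. The form $g$ is the pull-back of the inner product of $\ell^2$ under the map $\psi=\bigl(2\sqrt{p_q(t)}\bigr)_{q,t}$.

\begin{lemma}\label{lem:analytic}
The map $\psi:\Omega\to\ell^2$ is real analytic.
\end{lemma}

In particular, in any model~\eqref{eq:model}, each of $F(q)$ and $g$ has its maximal rank on an open set of full measure.

For example, let $\cG^*$ be the triangle on $\{1,2,\dagger\}$, and write $P_{12}=\sin^2(x_1/2)$ and $P_{21}=\sin^2(x_2/2)$. Here $T$ determines the path. Each visit to $i$ is a Bernoulli trial carrying information $dx_i^2$. Counting expected visits gives
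\begin{equation}\label{eq:triangle}
F(1)=\frac{dx_1^2+P_{12}\,dx_2^2}{1-P_{12}P_{21}},\qquad
g=\frac{(1+P_{21})\,dx_1^2+(1+P_{12})\,dx_2^2}{1-P_{12}P_{21}} .
\end{equation}
Thus $F(1)$ has rank two everywhere. Moreover $g=(1+x_2^2/4)\,dx_1^2+(1+x_1^2/4)\,dx_2^2+O(|x|^4)$, so the Gaussian curvature of $g$ tends to $-1/2$ as $x\to0$.

\begin{theorem}\label{thm:seed}
Let $\nu$ be the matching number of $\cH$. In the saturated model, for a.e.\ $w$ and every $q\in\cS$,
\[
\nu\le\rank F(q)\le\min\{2m-2,\;6\nu-1\}.
\]
The rank equals $\nu$ if $\cG^*$ is a path with ends $q$ and $\dagger$. It equals $2m-2$ if $\cG^*$ is complete.
\end{theorem}

\section{Differential-Geometric Structure of the Quotient}\label{sec:geom}

We now use all seeds together, as in~\cite{kimura}. Call a parameter \emph{regular} if $g$ has its maximal rank there. By the constant rank theorem, $\psi$ maps a small neighbourhood of a regular point onto a submanifold of $\ell^2$, and its local fibres are the leaves of $\ker g$. This submanifold, with its induced metric, is the \emph{quotient} near that point. The model is \emph{flat} if the Riemann tensor of the quotient vanishes at every regular point.

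\subsection{Null Space and Dimension}

Extend $W$ and $D$ to linear functions $W(v)$ and $D(v)$ of $v\in\R^{\cE^*}$. Let $\cN_w$ be the null space of $g$ at $w$ in the saturated model. Our first statement holds at every weight vector and shows that infinitesimal and global identifiability coincide.

\begin{proposition}\label{prop:fibre}
For every $w\in\Omega$,
\[
\cN_w=\{v:\ W(v)-D(v)M\text{ vanishes on }\cK_w\}.
\]
The weight vectors with the same laws $(p_q)_{q\in\cS}$ as $w$ form the convex cone $\cN_w\cap\Omega$.
\end{proposition}

The generic size of this cone can be read from the graph.

\begin{definition}[Pair graph]
For $i\in\cS$, let $\Gamma(i)$ be the set of unordered pairs $\{j,k\}$ of neighbours of $i$ in $\cG^*$. We allow $j=k$ but exclude $\{\dagger,\dagger\}$. The \emph{pair graph} is the bipartite graph that joins each $i\in\cS$ to the elements of $\Gamma(i)$. Put
\[
\delta=\max_{J\subseteq\cS}\Bigl(|J|-\Bigl|\bigcup_{i\in J}\Gamma(i)\Bigr|\Bigr).
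\]
Let $\cX$ be the set of nodes of $\cS$ missed by at least one maximum matching of the pair graph.
\end{definition}

By the K\"onig--Ore formula~\cite{lovasz}, a maximum matching has size $m-\delta$. So $\delta$ and $\cX$ can be computed in polynomial time. Let $w^{(i)}$ agree with $w$ on the edges at $i$ and vanish elsewhere, and set
\[
\cD_w=\Bigl\{a\in\R^{\cS}:\ \sum_{i}a_iP_{ij}P_{ik}=0\ \text{ for all }\{j,k\}\neq\{\dagger,\dagger\}\Bigr\},\qquad
v^a=\sum_i\frac{a_i}{d_i}\,w^{(i)} .
\]

\begin{theorem}\label{thm:dim}
For a.e.\ $w$, the space $\cD_w$ has dimension $\delta$, the union of the supports of its elements is $\cX$, and
\[
\cN_w=\R w\oplus\{v^a:a\in\cD_w\}.
\]
The saturated quotient has dimension
\[
r=|\cE^*|-1-\delta .
\]
For a.e.\ $w$, the laws $(p_q)_{q\in\cS}$ determine $w$ up to scale among all of $\Omega$ if and only if $\delta=0$.
\end{theorem}

If $\cG^*$ is complete then $r=\binom{m+1}{2}-1$, whereas~\cite{kimura} asserts $r\le m$.

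\subsection{Curvature of the Fisher Metric}

Every one-dimensional metric is flat. The next theorem says that, generically, this is the only way for the quotient to be flat.

\begin{theorem}\label{thm:curv}
Fix any positive base weights $A^{(0)}$. The following hold for the saturated model and, for each $p\ge1$, for a.e.\ $\Phi\in\R^{\cE\times p}$.
\begin{itemize}
\item[i)] The quotient has dimension $\min\{p,r\}$.
\item[ii)] If $\min\{p,r\}\ge2$, its Riemann tensor is nonzero at a.e.\ $\theta$. In particular, no open piece of the quotient is flat.
\end{itemize}
Moreover, $r=1$ if $\cG^*$ is a star, and $r\ge2$ otherwise.
\end{theorem}

This gives the exact range of validity of the rank-one and flatness claims.

\begin{corollary}\label{cor:all}
Let $\cH$ be arbitrary, with $c$ components that contain an edge. The saturated quotient has dimension $|\cE^*|-c-\delta$, and the following are equivalent for the saturated model:
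\begin{itemize}
\item[i)] every $F(q)$ has rank at most one at every $w$;
\item[ii)] the model is flat;
\item[iii)] every component of $\cH$, together with $\dagger$, induces a star in $\cG^*$ (possibly a single edge).
\end{itemize}
\end{corollary}

\subsection{Sensitivity Scores}

In the saturated model, the largest first-order change of betweenness under a unit Fisher perturbation is
\[
\zeta_y(q)=\sup\{|\partial_vB_L(q)|:\ g(v,v)\le1\}.
\]
It is finite exactly when $\nabla B_L(q)$ annihilates $\cN_w$. In that case it equals $(\nabla B_L(q)^\top g^{+}\nabla B_L(q))^{1/2}$, where $g^+$ is the pseudoinverse. This is the norm of the Riemannian gradient on the quotient. The bound in~\cite[Proposition 1]{kimura} presupposes that this gradient exists, and we can decide when it does.

\begin{theorem}\label{thm:sens}
Let $q\in\cS$, and let $L$ be at least the distance from $q$ to $\cA$, so that $B_L(q)>0$. For a.e.\ $w$,
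\[
\zeta_y(q)<\infty\quad\Longleftrightarrow\quad \cX\cap(\cB\cup\{q\})=\emptyset .
\]
\end{theorem}

\paragraph{Interpretation.}
If $\delta=0$, every node has a finite score. If $\delta>0$, weight can be shifted among the nodes of $\cX$ without changing any hitting-time law, and this changes their betweenness. If a node of $\cX$ is adjacent to $\cA$, the shift also changes the normalisation of $B_L$, and so affects every node.

\section{Illustrative Examples}\label{sec:ex}

Table~\ref{tab} evaluates the formulas on graphs with ten nodes, exactly one of which is absorbing. If $\cG^*$ has no $4$-cycle, every node of $\cS$ of degree at least two has a pair that belongs to no other node. Then $\delta$ is the number of leaves in $\cS$ minus the number of their neighbours. This covers the first three rows. In $K_{2,8}$ the transient nodes of degree two share three pairs, or only two pairs if a hub is absorbing.

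\begin{table}[ht]
\centering
\caption{Generic geometry of the saturated model, with $L\ge9$.}\label{tab}
\begin{tabular}{lccccl}
\toprule
Graph (absorbing node) & $|\cE^*|$ & $\delta$ & $r$ & Flat & $\zeta_y$ finite at\\
\midrule
Line (an end) & 9 & 0 & 8 & no & all nodes\\
Cycle & 10 & 0 & 9 & no & all nodes\\
Star (a leaf) & 9 & 7 & 1 & yes & the hub only\\
$K_{2,8}$ (a node of degree two) & 16 & 4 & 11 & no & the two hubs only\\
$K_{2,8}$ (a hub) & 16 & 6 & 9 & no & no node\\
$K_{10}$ & 45 & 0 & 44 & no & all nodes\\
\bottomrule
\end{tabular}
\end{table}

By Theorem~\ref{thm:seed}, the far end of the line has Fisher rank $4$, and every seed of $K_{10}$ has Fisher rank $16$.

\section{Conclusion and Discussion}\label{sec:concl}

Hitting times carry much more information than a rank-one model allows. One seed identifies a number of directions comparable to the matching number. All seeds together identify every direction except the overall scale and $\delta$ explicit redistributions of weight. The resulting geometry is curved in all but the degenerate cases, so no choice of coordinates makes the Fisher metric constant.

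\paragraph{Limitations and scope.}
For a single seed on a general graph we determine the rank only within a constant factor. The rank formulas hold almost everywhere. At special weights the rank can drop, and Proposition~\ref{prop:fibre} then gives the null space of $g$. Theorem~\ref{thm:curv} excludes a null set of feature matrices and does not determine the sign of the curvature. We treat one class at a time, on undirected graphs without loops.

\appendix
\section{Technical Details}\label{app}

\subsection{Proof of Lemma~\ref{lem:spec}}

Put $N=D^{-1/2}WD^{-1/2}$ and $b=D^{1/2}R$. The matrix $N$ is symmetric, has spectral radius below one, and has one positive variable $N_f$ for each edge $f$ of $\cH$. The vector $b$ has one positive variable for each node of $\cB$. The map $w\mapsto(N,b)$ is a diffeomorphism onto the open set of all such pairs. Its inverse is
\[
w_{ij}=h_iN_{ij}h_j,\qquad w_{i\dagger}=h_ib_i,\qquad\text{where } h=(I-N)^{-1}b .
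\]
In these coordinates $\chi=\det(I-zN)$ and $h_q\omega_q=e_q^\top\adj(I-zN)b$.

If $m=2$ and $q=1$, these polynomials are $1-z^2N_{12}^2$ and $b_1+zN_{12}b_2$. They are coprime when $b_1\ne b_2$, and the case $q=2$ is symmetric.

Let $m\ge3$. We first show that $\det(I-N)$ is irreducible. Suppose it equals $G_1G_2$. Keep two adjacent edges $f,f'$ and set all other variables to zero. The determinant becomes the irreducible polynomial $1-N_f^2-N_{f'}^2$, so one factor becomes a multiple of it and the other a nonzero constant. Setting $N_{f'}=0$ shows that $f$ alone determines which factor is nonconstant, and the same holds for $f'$. As $\cH$ is connected, it is the same factor, say $G_1$, for all adjacent pairs. Then $G_1$ has degree at least two in every variable. The determinant has degree at most two in every variable, so $G_2$ is constant.

The substitution $N\mapsto zN$ is an automorphism of $\R[z^{\pm1},N,b]$, and $z$ does not divide $\chi$. Hence $\chi$ is irreducible in $\R[z,N,b]$. It does not divide $e_q^\top\adj(I-zN)b$, because this polynomial is positive when $1/z$ is the Perron eigenvalue of $N$. By Gauss's lemma, their resultant in $z$ is a nonzero polynomial in $(N,b)$. This proves coprimality for a.e.\ $w$.

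The matrix $M$ is similar to $N$, hence diagonalisable. If $E_\lambda$ are its spectral projections, then $\omega_q/\chi=\sum_\lambda e_q^\top E_\lambda R/(1-z\lambda)$. Coprimality therefore forces every nonzero $\lambda$ to be simple, with $e_q^\top E_\lambda R\ne0$. Since $E_\lambda$ is a polynomial in $M$, the eigenvector $E_\lambda R$ lies in $\cK_w$. Thus $\im M\subseteq\cK_w$, which gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:analytic}}

Fix $w$ and $q$. On the set of nodes reachable from $q$ by walks of even length in $\cH$, the matrix $M^2$ is irreducible with positive diagonal, hence primitive. For $j\in\{0,1\}$ consider the sequence $p_q(2k+1+j)=e_q^\top M^{2k}M^jR$. If $M^jR$ vanishes on that set, the sequence is zero for all weights. Otherwise, the Perron--Frobenius theorem and perturbation of a simple eigenvalue give
\[
p_q(2k+1+j)=\lambda^k\bigl(c+O(\vartheta^k)\bigr)
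\]
uniformly on a complex ball about $w$. Here $\lambda$ and $c$ are holomorphic and bounded away from zero, and $|\lambda|\le\vartheta<1$. After shrinking the ball to deal with finitely many $k$, no term that is positive at $w$ vanishes on it. The square roots are then holomorphic on a common ball and decay exponentially, uniformly on it. So $\psi$ extends holomorphically as a map into $\ell^2$. \qed

\subsection{Proof of Theorem~\ref{thm:seed}}

Let $\varrho$ be the maximal rank of $W$. Take $w$ at which this rank is attained and Lemma~\ref{lem:spec} holds.

\emph{Lower bound.} If $\dot p_q\equiv0$, then $\dot\omega_q\chi=\omega_q\dot\chi$, so $\chi$ divides $\dot\chi$. Since $\deg\dot\chi\le\varrho=\deg\chi$, $\chi(0)=1$ and $\dot\chi(0)=0$, we obtain
\begin{equation}\label{eq:chi}
\dot p_q\equiv0\ \Longrightarrow\ \dot\chi=0 .
\end{equation}
Hence $\rank F(q)$ is at least the rank of the differential of the polynomial map $N\mapsto\chi$. On matrices supported on a maximum matching this map is $\prod_f(1-z^2N_f^2)$, which has rank $\nu$ at some point. So the differential has rank at least $\nu$ almost everywhere.

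\emph{Upper bound.} Near $w$ we have $p_q(t)=c_0\,1_{\{t=1\}}+\sum_{j=1}^{\varrho}c_j\lambda_j^{t-1}$ with smooth $c_j$ and $\lambda_j$, and $c_0=0$ if $\varrho=m$. The relations $\sum_j\lambda_j=\operatorname{tr}M=0$ and $\sum_tp_q(t)=1$ eliminate $\lambda_1$ and $c_1$. So the rank is at most $2m-2$ if $\varrho=m$, and at most $2\varrho-1$ if $\varrho<m$.

The symmetric matrix $W$ has a nonzero principal minor of order $\varrho$. A nonzero term of that minor is a permutation that moves each of its $\varrho$ nodes along an edge of $\cH$. A cycle of length $k\ge2$ of this permutation supplies $\lfloor k/2\rfloor\ge k/3$ disjoint edges. Thus $\varrho\le3\nu$, and the upper bound follows.

\emph{Equality.} For the path, $\deg\omega_q\le m-1$ and $T\ge m$, so $\omega_q=\chi(1)z^{m-1}$. The law is then a function of $\chi$, which is even, of degree $2\nu$, with constant term $1$. So the rank is $\nu$.

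Let $\cG^*$ be complete. Every real spectrum with sum zero is the spectrum of a symmetric matrix with zero diagonal~\cite{horn}. By Sard's theorem, the polynomial map $N\mapsto\chi$ has rank $m-1$ somewhere, hence almost everywhere. Also $\varrho=m$, so by the proof of Lemma~\ref{lem:spec} the matrix $N$ has $m$ simple eigenvalues whose eigenvectors are nonzero at $q$. For fixed $N$, the linear map $b\mapsto(e_q^\top N^{t-1}b)_{t\ge1}$ is therefore injective on $\R^m$. The law $p_q$ is this sequence divided by its sum, so its differential has rank $m-1$ on the $b$-directions. These directions have $\dot\chi=0$. Together with~\eqref{eq:chi}, this gives rank at least $2m-2$. \qed

\subsection{Proof of Proposition~\ref{prop:fibre}}

The laws are equivalent to the vectors $M^t\one$, $t\ge0$. For a direction $v$ and for another kernel $M'$,
\begin{align*}
\partial_v(M^{t+1}\one)&=\dot MM^t\one+M\,\partial_v(M^t\one),\\
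(M')^{t+1}\one-M^{t+1}\one&=(M'-M)M^t\one+M'\bigl((M')^t\one-M^t\one\bigr).
\end{align*}
By induction, $v$ is null if and only if $\dot M$ vanishes on $\cK_w$. Likewise, $M'$ gives the same laws if and only if $M'-M$ vanishes on $\cK_w$. Now $\dot M=D^{-1}(W(v)-D(v)M)$. If $M'$ is the kernel of $v\in\Omega$, then $M'-M=D(v)^{-1}(W(v)-D(v)M)$. Both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}

Let $C^+$ be the matrix with rows $i\in\cS$, columns indexed by all pairs $\{j,k\}$, and entries $P_{ij}P_{ik}$. Let $C$ be $C^+$ without the column $\{\dagger,\dagger\}$. Then $\cD_w$ is the left kernel of $C$, and the support of $C$ is the pair graph. Edmonds~\cite{edmonds} identified rank with matching number for matrices of independent indeterminates. The entries of $C$ are dependent, but the same conclusion holds.

\begin{lemma}\label{lem:pair}
There is an independent set $\cI$ of $\cH$ such that, for a.e.\ $w$:
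\begin{itemize}
\item[i)] all vectors in $\ker W$ and in $\cD_w$ are supported in $\cI$;
\item[ii)] the rank of any set of rows of $C$, or of $C^+$, is the size of a maximum matching in its support.
\end{itemize}
\end{lemma}

\begin{proof}
Work on the open set of full measure where $W$, and each matrix obtained from $W$ by deleting one column, have maximal rank. There the union $\cI$ of the supports of the vectors in $\ker W$ does not depend on $w$, and $\ker W$ is a smooth bundle. Take a local section $x$ whose support at $w$ is $\cI$. For an edge $ij$ of $\cH$, differentiate $Wx=0$ in $w_{ij}$ and multiply by $x^\top$. This gives $2x_ix_j=0$, so $\cI$ is independent.

If $a\in\cD_w$, then $W\diag(a_i/d_i^2)W=0$. So the columns of $\diag(a_i/d_i^2)W$ lie in $\ker W$. No row of $W$ is zero, hence $a_i=0$ for $i\notin\cI$. This proves i).

For ii), multiply row $i$ by $d_i^2$, so that its nonzero entries are the distinct monomials $w_{ij}w_{ik}$. Different rows in $\cI$ involve disjoint sets of variables. The nonzero terms of a minor with rows in $\cI$ are therefore distinct monomials and cannot cancel. This proves ii) for subsets of $\cI$.

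By i), rows outside $\cI$ occur in no linear dependency of $C$ or of $C^+$. So a general set $J$ of rows has rank $|J\setminus\cI|$ plus the matching number of $J\cap\cI$. This is at least the matching number of $J$. The reverse inequality holds for every matrix.
\end{proof}

By ii), $\dim\cD_w=\delta$. A row occurs in a dependency if and only if deleting it preserves the rank, that is, if and only if some maximum matching misses it. So the supports of the vectors in $\cD_w$ have union $\cX$, and $\cX\subseteq\cI$.

By Lemma~\ref{lem:spec} and Proposition~\ref{prop:fibre}, a direction $v$ is null if and only if
\begin{equation}\label{eq:null}
\dot M\one=0\quad\text{and}\quad\dot MM=0 .
\end{equation}
Assume~\eqref{eq:null} and put $\gamma_i=\dot d_i/d_i$, so that $d_i\dot P_{ij}=v_{ij}-\gamma_iw_{ij}$. The first equation says that $\dot P_{i\dagger}=0$. The second says that the rows of $\dot MD^{-1}$ lie in $\ker W$. Hence
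\begin{equation}\label{eq:gamma}
v_{ij}=\gamma_iw_{ij}\qquad\text{for } i\in\cS,\ j\in(\cS\setminus\cI)\cup\{\dagger\}.
\end{equation}
As $v$ is symmetric, adjacent nodes of $\cS\setminus\cI$ have the same $\gamma$. For $j,k\in\cS\setminus\cI$, equation~\eqref{eq:gamma} gives
\begin{equation}\label{eq:two}
0=d_j(\dot MM)_{jk}=\sum_{i\in\cI}(\gamma_i-\gamma_j)\,d_iP_{ij}P_{ik}.
\end{equation}
Exchanging $j$ and $k$ and subtracting shows that $\gamma_j=\gamma_k$ whenever $j$ and $k$ have a common neighbour in $\cI$. Since $\cH$ is connected and $\cI$ is independent, $\gamma$ is constant on $\cS\setminus\cI$.

Subtract a multiple of the null vector $w$ to make this constant zero. Then~\eqref{eq:gamma} says that $v=v^a$ with $a_i=\gamma_id_i$. The equations of $\cD_w$ for $j,k\in\cS\setminus\cI$ are~\eqref{eq:two}, and those involving a node of $\cI$ are trivial. For $j\in\cS\setminus\cI$ we also have $0=\dot d_j=\sum_ia_iP_{ij}$. Subtracting the equations for all $k\in\cS$ leaves the equation for $\{j,\dagger\}$. Thus $a\in\cD_w$.

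Conversely, let $a\in\cD_w$. Summing its equations over $k$ gives
\begin{equation}\label{eq:sum}
\sum_ia_iP_{ij}=0\qquad(j\in\cS).
\end{equation}
Hence $\dot d=a$ in the direction $v^a$. The rows of $P$ indexed by $\cI$ have zero derivative, and $\dot M_{ji}=a_iP_{ij}/d_j$ for $j\notin\cI$. So~\eqref{eq:null} holds.

Since $\dot d=a$ vanishes on the nonempty set $\cS\setminus\cI$, the map $a\mapsto v^a$ is injective and its image does not contain $w$. Therefore $\dim\cN_w=1+\delta$. The identifiability statement follows from Proposition~\ref{prop:fibre}. \qed

\subsection{The Trap Construction}

Suppose that some node $o\in\cB$ is not an end of some edge $f$ of $\cH$. Let $\cT$ consist of the edge $o\dagger$ and a spanning tree of $\cH$ that contains $f$. Define two features:
\begin{itemize}
\item $\phi^1$ equals $1$ on $f$, equals $0$ on the rest of $\cT$, and equals $-2$ off $\cT$;
\item $\phi^2$ is the indicator of $o\dagger$.
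\end{itemize}
An edge of $\cG$ receives the value of its image in $\cG^*$, or $0$ if it lies inside $\cA$.

\begin{lemma}\label{lem:trap}
Let $o\in\cQ\subseteq\cS$. No model~\eqref{eq:model} whose first two features are $\phi^1,\phi^2$ is flat for the metric $\sum_{q\in\cQ}F(q)$.
\end{lemma}

\begin{proof}
Restrict $\psi$ and all sums over seeds to $\cQ$. Fix a regular point, with weights $\bar w$, and add $(s,u)$ to its first two coordinates, where $u\le0$. With $\eps=e^{-s}$ and $\eta=e^u$, the weights become
\[
w_f=\bar w_f/\eps,\qquad w_{o\dagger}=\eta\,\bar w_{o\dagger},\qquad w=\bar w\ \text{ on the rest of }\cT,\qquad w=\eps^2\bar w\ \text{ off }\cT .
\]
In Steps 1--3, limits are taken as $s\to\infty$, locally uniformly in $u$.

\medskip\noindent\emph{Step 1: the limit law.}
Escape from a deep trap is asymptotically exponential~\cite{keilson}. We need a version of this fact that can be differentiated.

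Consider the walk on $\cT$ from $q$. Let $\beta_q$ be the probability that it meets an end of $f$ before $\dagger$. Let $p^0_q(t)$ be the probability that it is absorbed at time $t$ without meeting one. Neither depends on $\eps$. The kernel of this walk, restricted to the nodes of $\cS$ off $f$, has spectral radius below one for all $\eta\in[0,1]$. So $\beta_q$ is smooth and positive on $[0,1]$, and equals $1$ at $\eta=0$. Uniformly for $\eta\in(0,1]$ we get
\begin{equation}\label{eq:beta}
1-\beta_q=O(\eta),\qquad \partial_u\log\beta_q=O(1),\qquad \sum_tt^2p_q^0(t)=O(1).
\end{equation}
Also $|\partial_u\log p^0_q(t)|\le t$ when $p_q^0(t)>0$, and $\beta_o<1$ for $\eta>0$. Put $\alpha=\eta\bar w_{o\dagger}\beta_o/(2\bar w_f)$.

The matrices $M$ and $R$ extend analytically to $\eps=0$. There the ends of $f$ form a closed class of period two. So $\pm1$ are simple eigenvalues, and all others lie in the open unit disc. Let $\lambda_\pm$ be the analytic continuations of $\pm1$, with spectral projections $E_\pm$. For complex $(\eps,\eta)$ near a compact subset of $\{0\}\times(0,1]$, there is $\vartheta<1$ with
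\begin{equation}\label{eq:expand}
p_q(t)=c_+\lambda_+^{t-1}+c_-\lambda_-^{t-1}+O(\vartheta^t),\qquad c_\pm=e_q^\top E_\pm R .
\end{equation}
Let $l_q$ be the distance from $q$ to $\dagger$ in $\cT$. We claim that
\begin{equation}\label{eq:first}
\lambda_\pm=\pm(1-\alpha\eps)+O(\eps^2),\qquad c_\pm=(\pm1)^{l_q-1}\alpha\beta_q\eps+O(\eps^2).
\end{equation}
Deleting the edges off $\cT$ changes $M$ and $R$, and hence $\lambda_\pm$ and $c_\pm$, by $O(\eps^2)$. So it suffices to check~\eqref{eq:first} on $\cT$. The eigenvector $\xi=E_+\one$ tends to $(\beta_i)_{i\in\cS}$. Summing the coordinates of $(D-W)\xi=(1-\lambda_+)D\xi$ gives
\[
w_{o\dagger}\,\xi_o=(1-\lambda_+)\sum_id_i\xi_i,\qquad\text{where }\sum_id_i\xi_i\sim2\bar w_f/\eps .
\]
This yields $\lambda_+$, and then $c_+=(1-\lambda_+)\xi_q$. The matrix $\diag((-1)^{l_i-1})$ conjugates $M$ to $-M$ and fixes $R$, which yields $\lambda_-$ and $c_-$.

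\medskip\noindent\emph{Step 2: the scores.}
Write $\ell=\log p_q(t)$ and $x=\alpha\eps t$. Subscripts $s$ and $u$ denote partial derivatives. There are two regimes.
\begin{itemize}
\item For fixed $t$ with $p_q^0(t)>0$, we have $p_q(t)=p^0_q(t)+O(\eps)$. Hence $\ell_s,\ell_{ss}\to0$ and $\ell_u\to\partial_u\log p_q^0(t)$.
\item For $t\equiv l_q\pmod 2$ and $x$ in a compact subset of $(0,\infty)$, equations~\eqref{eq:expand} and~\eqref{eq:first} give $p_q(t)=2\alpha\eps\beta_qe^{-x}(1+O(\eps))$. This holds on a complex neighbourhood of $(s,u)$ of fixed size. By Cauchy's estimates, up to errors $O(\eps)$,
\[
\ell_s=x-1,\qquad \ell_{ss}=-x,\qquad \ell_u=\partial_u\log\beta_q+(1-x)\,\partial_u\log\alpha .
\]
\end{itemize}
The regimes have total limiting masses $1-\beta_q$ and $\beta_q$, so together they exhaust the law. Put $X=\alpha\eps T$ and $U=1_{\{T>\eps^{-1/2}\}}$, and evaluate $\ell$ at $t=T$. Then $\PP_q(U=1)\to\beta_q$, and given $U=1$ the variable $X$ is asymptotically standard exponential. The approximations above hold in probability on $\{U=0\}$ and $\{U=1\}$ respectively.

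We next show that $X,\ell_s,\ell_{ss},\ell_u$ have bounded moments of every order. For $X$ this follows from~\eqref{eq:expand} and~\eqref{eq:first}. Let $T'$ count the steps that do not traverse $f$. From an end of $f$, a step avoids $f$ with probability $O(\eps)$. From the end nearer to $o$, it takes the tree edge towards $o$ with probability at least a constant times $\eps$. So from any node, with probability bounded below, the next steps off $f$ follow the tree path to $\dagger$, which has at most $m$ edges. Hence $T'$ has geometric tails, uniformly in $\eps$.

The first and second derivatives in $(s,u)$ of the logarithm of a transition probability are $O(1)$, and they are $O(\eps)$ for a step along $f$. Those of the log-probability of the whole path are therefore $O(T'+\eps T)$. Now $\ell_s$ and $\ell_u$ are the conditional means, given $T$, of the first derivatives for the path. Similarly, $\ell_{ss}$ is the conditional mean of the second derivative plus the conditional variance of the first. The moment bounds follow.

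All the approximations therefore hold in every $L^k$, $k<\infty$. With~\eqref{eq:beta} we obtain
\begin{equation}\label{eq:speed}
\|\psi_s\|^2\to V(u):=\sum_{q\in\cQ}\beta_q,\qquad \limsup\|\psi_u\|\le C_0,
\end{equation}
where $C_0$ does not depend on $u\le0$. Moreover $\psi_{ss}$ has entries $\sqrt{p_q(t)}\,(\ell_{ss}+\ell_s^2/2)$, and
\begin{equation}\label{eq:acc}
\ell_{ss}+\tfrac12\ell_s^2-U\bigl(\Lambda(X)-\tfrac12\bigr)\to0\ \text{ in }L^2(\PP_q),\qquad \Lambda(x)=1-2x+\tfrac12x^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the $s$-curves are almost straight.}
Let $\Pi$ be the orthogonal projection onto $\im d\psi$, where $d\psi$ is taken in all the parameters of the model. We claim that
\begin{equation}\label{eq:geod}
\limsup\|\Pi\psi_{ss}\|\le\frac12\Bigl(\sum_{q\in\cQ}\beta_q(1-\beta_q)\Bigr)^{1/2}\le C_1e^{u/2},
\end{equation}
where $C_1$ does not depend on $u$. A tangent vector has the form $(\sqrt{p_q}\,\sigma_q)_q$, where $\sigma_q=\dot p_q/p_q$ has mean zero. Write $\|\sigma_q\|$ for its norm in $L^2(\PP_q)$. The terms $o(1)$ below are uniform over all directions. By the Cauchy--Schwarz inequality,
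\begin{equation}\label{eq:U}
|\E_q[\sigma_qU]|\le\bigl(\sqrt{\beta_q(1-\beta_q)}+o(1)\bigr)\|\sigma_q\| .
\end{equation}

Write $\kappa(z)=\det(zI-M)=(z-\lambda_+)\kappa_1(z)$, and let $\mathsf S$ be the forward shift in $t$. The Cayley--Hamilton theorem gives $\kappa(\mathsf S)p_q=0$ for all weights. Differentiating and applying $\kappa(\mathsf S)$ again gives $\kappa(\mathsf S)^2\dot p_q=0$. For $\varphi\in C_c^\infty(0,\infty)$, extended by zero, summation by parts yields
\[
\sum_t\dot p_q(t)\,\bigl[\kappa(\mathsf S^{-1})^2\varphi(\alpha\eps\,\cdot)\bigr](t)=0 .
\]
The coefficients of $\kappa_1$ are bounded and $\kappa_1(1)$ is bounded away from zero. By~\eqref{eq:first} and Taylor's theorem, the bracket divided by $(\alpha\eps\kappa_1(1))^2$ equals $h(\alpha\eps t)+o(1)$ uniformly in $t$, where $h=\varphi-2\varphi'+\varphi''$. Hence
\[
\E_q[\sigma_qh(X)]=o(1)\|\sigma_q\| .
\]

If $k\in L^2((0,\infty),e^{-x}dx)$ is orthogonal to all such $h$, then $(1+\frac{d}{dx})^2(ke^{-x})=k''e^{-x}=0$ as distributions, so $k$ is affine. The polynomial $\Lambda$ is orthogonal to $1$ and $x$. It therefore lies in the closure of the space of these $h$. By Step 2,
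\[
\E_q\bigl[(U\Lambda(X)-h(X))^2\bigr]\to\beta_q\int_0^\infty(\Lambda-h)^2e^{-x}\,dx ,
\]
and the right side can be made arbitrarily small. Thus $\E_q[\sigma_qU\Lambda(X)]=o(1)\|\sigma_q\|$. Combining this with~\eqref{eq:acc} and~\eqref{eq:U} and summing over $q$ gives the first inequality of~\eqref{eq:geod}. The second follows from~\eqref{eq:beta}.

\medskip\noindent\emph{Step 4: a regular half-strip.}
Choose a nonzero minor of maximal order of the Jacobian $(\partial p_q(t)/\partial\theta_a)$ at the regular point we started from. On our plane it is a nonzero rational function of $(\eps,\eta)$ with positive denominator. Its numerator is $\eps^j(\Delta(\eta)+O(\eps))$ for some $j$ and some nonzero polynomial $\Delta$. Fix $u_0\le0$ such that $\Delta$ has no zero in $(0,e^{u_0}]$. For every $u_1<u_0$ there is then an $s_1$ such that $[s_1,\infty)\times[u_1,u_0]$ consists of regular points.

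\medskip\noindent\emph{Step 5: the contradiction.}
Suppose that the model is flat. Over the half-strip, the bundle $\im d\psi$ with the connection $\Pi\circ d$ is the pull-back of the tangent bundle of the quotient with its Levi-Civita connection. It is flat and the half-strip is simply connected, so it has a parallel orthonormal frame $(\mathbf t_a)$. Each $d\mathbf t_a$ takes values normal to $\im d\psi$, so the forms $\langle\mathbf t_a,d\psi\rangle$ are closed. Integrating them gives a map $Y$ from the half-strip to a Euclidean space, with
\[
|Y_s|=\|\psi_s\|,\qquad |Y_u|=\|\psi_u\|,\qquad |Y_{ss}|=\|\Pi\psi_{ss}\| .
\]
By~\eqref{eq:speed}, the function
\[
\Theta(s)=\langle Y(s,u_1)-Y(s,u_0),\,Y_s(s,u_1)\rangle
\]
is bounded. By~\eqref{eq:speed} and~\eqref{eq:geod},
\[
\liminf_{s\to\infty}\Theta'(s)\ge V(u_1)-\sqrt{V(u_0)V(u_1)}-C_0C_1(u_0-u_1)e^{u_1/2}.
\]
As $u_1\to-\infty$, the right side tends to $|\cQ|-\sqrt{|\cQ|V(u_0)}$. This is positive, because $\beta_o<1$ gives $V(u_0)<|\cQ|$. For a sufficiently negative $u_1$, the function $\Theta$ is therefore unbounded, a contradiction.
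\end{proof}

\subsection{Proof of Theorem~\ref{thm:curv} and Corollary~\ref{cor:all}}

If the pair $o,f$ of Lemma~\ref{lem:trap} does not exist, then every edge of $\cH$ contains all of $\cB$. In that case $\cG^*$ is a star (if $|\cB|=1$) or a triangle (if $|\cB|=2$). For the star, $|\cE^*|=m$ and $\delta=m-2$, so $r=1$. For the triangle, $r=2$ and the saturated model is not flat, by~\eqref{eq:triangle}. In all other cases, a linear change of parameters makes $\phi^1,\phi^2$ the first two features of the saturated model. By Lemma~\ref{lem:trap} this model is not flat, and in particular $r\ge2$.

\emph{Reduction to one example.} Put $k=\min\{p,r\}$. Every model with $p$ features has rank at most $k$. Choose $k$ partial derivatives $\psi_a$ and let $G$ be their Gram determinant. Where $G\ne0$, the Gauss equation gives
\[
\mathrm{Rm}_{abcd}=\langle\psi_{ac}^\perp,\psi_{bd}^\perp\rangle-\langle\psi_{ad}^\perp,\psi_{bc}^\perp\rangle ,
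\]
where $\perp$ denotes the component normal to the quotient. Both $G$ and $G\cdot\mathrm{Rm}_{abcd}$ are polynomials in inner products of derivatives of $\psi$. By Lemma~\ref{lem:analytic} they are analytic in $(\Phi,\theta)$, so each is either identically zero or nonzero almost everywhere. The same is true in $\theta$ for fixed $\Phi$, which completes the saturated case. For general $p$, by Fubini's theorem, it suffices to find one model of rank $k$ that is not flat when $k\ge2$.

\emph{Completing a list of features.} Suppose that $j\le k$ features give a model of rank $j$. We show that they extend to $p$ features that give rank $k$. This is clear if $j=k$, so let $j<k$. Regard $\psi$ as a function of the log-weights $x\in\R^{\cE}$. Let $x^0=\log A^{(0)}$ and let $\cF$ be the span of the given features.

It is enough to find a point $x$, regular for the saturated model, such that $d\psi_x$ has rank $j+1$ on $\cF+\R(x-x^0)$. Indeed, taking $x-x^0$ as the next feature puts $x$ in the model, and the remaining features can be chosen to give rank $k$ at $x$.

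Suppose there is no such point. By density, the rank of $d\psi_x$ on $\cF+\R(x-x^0)$ is then at most $j$ for every $x$. Choose $\bar x\in x^0+\cF$ and a list $\psi'$ of $j$ coordinates of $\psi$ whose differentials at $\bar x$ are independent on $\cF$. Let $x'$ be the component of $x-x^0$ orthogonal to $\cF$. Then $(\psi',x')$ is a chart near $\bar x$. At each point $x$ of a curve $\tau\mapsto(\psi',\tau x')$, $0<\tau\le1$, the velocity lies in $\cF+\R(x-x^0)$ and is annihilated by $d\psi'$. By the rank bound it is annihilated by $d\psi$. So near $\bar x$ the map $\psi$ depends on $\psi'$ alone. This gives $r\le j$, a contradiction.

\emph{Conclusion.} The case $j=0$ proves i). Now let $k\ge2$. If $\cG^*$ is a triangle, a model of rank two covers an open part of the surface~\eqref{eq:triangle}, whose curvature is nonzero on a dense set. Otherwise, the model with only the features $\phi^1,\phi^2$ is not flat by Lemma~\ref{lem:trap}, so it has rank two. Complete it to a model of rank $k$. By Lemma~\ref{lem:trap} again, the completed model is not flat. This proves Theorem~\ref{thm:curv}.

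For Corollary~\ref{cor:all}, the saturated quotient is the Riemannian product of the quotients of the components, and $\delta$ is additive over components. A component with one node has $T=1$ and contributes $1$ to both $|\cE^*|$ and $\delta$. This gives the dimension formula and, by Theorem~\ref{thm:curv}, the equivalence of ii) and iii). A star component has total rank at most one, so iii) implies i). Any other component has a seed of rank at least two. For a triangle this is~\eqref{eq:triangle}. In the remaining cases it follows from Lemma~\ref{lem:trap} with $\cQ=\{o\}$, because a metric of rank at most one is flat. \qed

\subsection{Proof of Theorem~\ref{thm:sens}}

Reversibility gives $\sum_id_i(M^t)_{iq}=d_q\PP_q(T>t)$. Splitting a path at a visit to $q$, we obtain
\[
B_L(q)=\frac{d_q}{Z_L}\sum_{\substack{t\ge0,\ t'\ge1\\ t+t'\le L}}\PP_q(T>t)\,p_q(t'),\qquad Z_L=\sum_{i\in\cS}d_i\PP_i(T\le L).
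\]
This is invariant under scaling of $w$. By Theorem~\ref{thm:dim}, only the directions $v^a$ with $a\in\cD_w$ remain to be tested. In such a direction the laws have zero derivative and $\dot d=a$. Conditioning on the first step, and using~\eqref{eq:sum} and the equations for the pairs $\{j,\dagger\}$, gives
\[
\dot Z_L=\sum_ia_iP_{i\dagger}=\sum_ia_iP_{i\dagger}^2=:c(a).
\]
Therefore $\zeta_y(q)$ is finite if and only if
\begin{equation}\label{eq:crit}
a_q=c(a)\,d_q/Z_L\qquad\text{for all }a\in\cD_w .
\end{equation}
If $\cX\cap\cB=\emptyset$, then $c$ vanishes on $\cD_w$, and~\eqref{eq:crit} holds exactly when $q\notin\cX$.

Suppose now that $\cX\cap\cB\ne\emptyset$. A maximum matching that misses a node of $\cB$ can be enlarged with the column $\{\dagger,\dagger\}$. By Lemma~\ref{lem:pair}, $\rank C^+>\rank C$, so some $a\in\cD_w$ has $c(a)\ne0$. If $q\notin\cX$, this $a$ violates~\eqref{eq:crit}.

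If $q\in\cX$, multiply all weights at $q$ by $\tau>0$. As $q\in\cI$ and $\cI$ is independent, the rows of $P$ indexed by $\cI$ do not change. So $a$ remains in $\cD_w$, with the same value $c(a)$. We have $|\cB|\ge2$, because a sole node of $\cB$ would have a pair $\{j,\dagger\}$ of its own and would be covered by every maximum matching. Hence $Z_L\ge\sum_iw_{i\dagger}$ stays bounded away from zero as $\tau\to0$. The ratio $d_q/Z_L$ is thus a positive rational function of $\tau$ that tends to zero, so it is not constant. Among the weights where Theorem~\ref{thm:dim} and Lemma~\ref{lem:pair} apply, condition~\eqref{eq:crit} therefore holds at only finitely many points of each scaling orbit. By Fubini's theorem in logarithmic coordinates, it fails for a.e.\ $w$. \qed

\end{document}
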